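# Single-User Confidence Sets for Graph Bandits: Optimal Construction and Theoretical Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with $n$ users whose $d$-dimensional parameters vary smoothly over a graph. Yang, Dong and Toni proposed giving each user a confidence set that draws on the graph but has radius $\tilde{\mathcal O}(\sqrt d)$, instead of the radius $\tilde{\mathcal O}(\sqrt{nd})$ of **Gob.Lin**. We determine which sets of this kind exist under adaptive sampling. The right measure of precision is a Choquet integral $J$ of the squared arm features against effective conductance. We construct an estimator that attains $J$ for all graphs and all arms. Conversely, on every graph and every design, no measure of precision that adds up over separate branches of the graph can do better. For the usual posterior precision, we show that the best radius over all estimators is $\min(\kappa,\sqrt n)$, where $\kappa$ is a condition number of the arm set. These characterizations are tight up to factors polynomial in $d$ and $\log T$. They yield a UCB algorithm with single-user regret guarantees under adversarial arrivals.

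## 1 Introduction

In a multi-user linear bandit, an agent repeatedly recommends an arm to one of $n$ users and observes a noisy payoff. A graph indicates which users have similar preferences. To act optimistically, the agent must know how much the payoffs of other users reveal about the user being served.

When the samples are fixed in advance, the answer is the marginal posterior precision $\Lambda_i$ of Laplacian-regularized regression. Bandit samples, however, are chosen adaptively. **Gob.Lin** [1] handles this with a joint confidence set for all $nd$ coordinates, whose radius $\tilde{\mathcal O}(\sqrt{nd})$ can cancel the benefit of the graph. The central proposal of Yang, Dong and Toni [2] is a graph-aware set for one user, with radius $\tilde{\mathcal O}(\sqrt d)$. Their derivation truncates a series and uses an inequality supported only by a simulation. It leaves open whether such a set exists and how small it can be.

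We answer both questions. Our contributions are:

- **A valid set.** We construct a single-user ellipsoid of radius $\tilde{\mathcal O}(\sqrt d)$ that is valid for every graph, arm set and adaptive sampling rule. Its shape is described by an explicit quantity $J$ (Theorem 1).
- **Optimality on every instance.** For every graph and every design, $J$ is the largest attainable precision among those that add up over separate branches (Theorem 2).
- **The price of the posterior precision.** For every arm set, the optimal radius for $\Lambda_i$ is $\min(\kappa,\sqrt n)$. With unrestricted arms, $d\ge2$ and strong coupling, radius $\sqrt{nd}$ is necessary on every connected graph (Theorem 3).
- **Regret.** We prove a single-user regret bound of the kind sought in [2]. No algorithm satisfies the corresponding bound with $\Lambda_i$ under adversarial arrivals (Theorem 4).

Optimality is always meant up to factors polynomial in $d$ and $\log T$.

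## 2 Related work

*Graph bandits.* The confidence sets of [1] and of its kernel extension [3] are self-normalized bounds in the style of [4], applied to the joint parameter. Their radius contains the information gain of the whole network. Closest to our question, Sessa et al. [5] treat the complete graph and save a factor $\sqrt n$ in the limits of very weak and very strong coupling. All these sets are centered at the regularized least-squares estimate. We change the estimator, treat every graph, and prove lower bounds for all estimators.

*Adaptive designs.* Vakili et al. [6] asked whether the information gain can be removed from online confidence bounds. Lattimore [7] and Khamaru et al. [8] showed that a dimension-dependent price is unavoidable for general covariates; see [9] for recent work on kernels. The price can be avoided by restricting the sampling rule [10, 11, 12]. We leave the rule unrestricted and ask what a given graph and design allow.

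*Borrowed tools.* Predictable reweighting is a standard remedy for adaptivity [8, 13], and sorting samples into levels by width goes back to Auer [10]. The integral defining $J$ is Choquet's [14], and its description as a maximum is Edmonds' greedy theorem [15]. Lemma 2 rests on Maz'ya's capacitary inequality [16], for which we reproduce the argument known from Dirichlet form theory [17]. The number $1/\kappa$ is the $\delta$-distance of Brunsch and Röglin [18]. The path in Appendix C resembles the one used to search for a hyperplane in [19].

## 3 Setting

A *network* consists of users $1,\dots,n$, symmetric edge weights $c_{jk}\ge0$, and ridge weights $c_{jo}\ge0$. We view the latter as edges to an extra *ground* node $o$. For $\Theta=[\theta_1,\dots,\theta_n]^\top\in\mathbb R^{n\times d}$, the energy is

$$\mathcal E(\Theta)=\sum_{j<k}c_{jk}\|\theta_j-\theta_k\|^2+\sum_jc_{jo}\|\theta_j\|^2=\operatorname{tr}(\Theta^\top L\Theta).$$

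The same notation is used for scalar functions. We assume $L\succ0$ and make the usual kernel normalization $(L^{-1})_{jj}\le1$, so that $\|\theta_j\|^2\le\mathcal E(\Theta)$. The unknown parameter satisfies $\mathcal E(\Theta)\le B^2$.

For an adjacency matrix $W$ with degrees $D_{jj}$, the choice $c_{jk}=W_{jk}$ gives the penalty of [1]. The choice $c_{jk}\propto W_{jk}/D_{jj}+W_{jk}/D_{kk}$ gives the random-walk smoothness measure on the right side of Eq. 1 of [2].

At time $t\le T$, a user $j_t$ and an arm $x_t\in\mathcal D$ are chosen, with $0<\|x_t\|\le1$. The payoff is

$$y_t=x_t^\top\theta_{j_t}+\eta_t,$$

where $\eta_t$ is conditionally 1-sub-Gaussian. All lower bounds use standard Gaussian noise. As in [4], the *sampling rule* that chooses $(j_t,x_t)$ is an arbitrary non-anticipating rule. It may depend on past payoffs and on $\Theta$, it may stop early, and the estimator does not know it.

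The *design* is the multiset of pairs $(j_s,x_s)$. We write $z_s=x_s/\|x_s\|$ and let $A_j$ be the Gram matrix of user $j$. We fix a target user $i$, called the root, and omit the indices $i,t$ when they are clear. The posterior precision of the root is defined by

$$v^\top\Lambda v=\min\Big\{\mathcal E(\vartheta)+\sum_s(x_s^\top\vartheta_{j_s})^2:\ \vartheta\in\mathbb R^{n\times d},\ \vartheta_i=v\Big\}.\tag{1}$$

Equivalently, $\Lambda^{-1}$ is the $i$-th diagonal block of $\mathbf M_t^{-1}$, where $\mathbf M_t=L\otimes I+\operatorname{diag}(A_1,\dots,A_n)$.

Throughout, $T\ge2$ and

$$H=1+\lfloor\log_2T\rfloor,\qquad\Gamma=2+4d\log(1+T/d).$$

## 4 Conductance-Weighted Estimator

For a set $S$ of samples, define

$$C(S)=\min\Big\{\mathcal E(h)+\sum_{s\in S}\|x_s\|^2h(j_s)^2:\ h\in\mathbb R^n,\ h(i)=1\Big\},$$

and let $h_S$ be the minimizer. Thus $C(S)$ is the effective conductance from $i$ to the ground after each sample in $S$ has added a ground edge of weight $\|x_s\|^2$ at its user. Put $\lambda=C(\emptyset)=1/(L^{-1})_{ii}\ge1$.

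Our central object is the *conductance precision*

$$J(v)=\int_0^{\|v\|^2}C\big(\{s:(z_s^\top v)^2>r\}\big)\,dr.\tag{2}$$

For an isolated user, $J(v)=v^\top(\lambda I+A_i)v$, which is the precision used by **LinUCB**.

Call weights $w_s\ge0$ *feasible* if $\lambda+\sum_{s\in S}w_s\le C(S)$ for every $S$.

**Lemma 1.**

(a) We have $0\le h_S\le1$, and $h_S$ is pointwise nonincreasing in $S$.

(b) For $s\notin S$, the gain $C(S\cup\{s\})-C(S)$ lies in $[0,\|x_s\|^2]$ and is nonincreasing in $S$. It equals $\|x_s\|^2$ if $j_s=i$. In particular, $C$ is subadditive.

(c) Insert any subset of the samples in any order, give each its gain as weight, and give the other samples weight zero. These weights are feasible.

(d) $J(v)=\max_w\{\lambda\|v\|^2+\sum_sw_s(z_s^\top v)^2\}$ over feasible $w$. Hence $\sqrt J$ is a norm.

**Lemma 2.** For all feasible weights and all $\Theta$,

$$\lambda\|\theta_i\|^2+\sum_sw_s\|\theta_{j_s}-\theta_i\|^2\le4\mathcal E(\Theta).$$

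*Proof of Lemmas 1 and 2.* See Appendix A. ∎

Lemma 2 says that other users' samples can be treated as the root's own at bounded bias, provided their weights are feasible. Lemma 1(c) lets us choose each weight before seeing the payoff.

### 4.1 Construction of Confidence Set

Samples in well-explored directions should not use up the conductance needed for other directions. We therefore keep $H$ separate sets of samples, $R_0,\dots,R_{H-1}$, initially empty. Start from $V_0=\lambda I$ and $b_0=0$. At time $t$, compute

$$k_t=\Big\lfloor\log_2\frac1{\lambda\,z_t^\top V_{t-1}^{-1}z_t}\Big\rfloor,\qquad w_t=C(R_{k_t}\cup\{t\})-C(R_{k_t}).\tag{3}$$

Add $t$ to $R_{k_t}$ and update

$$V_t=V_{t-1}+w_tz_tz_t^\top,\qquad b_t=b_{t-1}+w_tz_t\frac{y_t}{\|x_t\|},\qquad\hat\theta_t=V_t^{-1}b_t.\tag{4}$$

Since $\lambda I\preceq V_{t-1}\preceq\lambda tI$, we have $0\le k_t<H$.

**Theorem 1.** For every network, arm set and sampling rule, with probability at least $1-\delta$, for all $t\le T$,

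$$\|\hat\theta_t-\theta_i\|_{V_t}\le\beta:=2B\sqrt H+\sqrt{2\log(1/\delta)+d\log(1+T/d)}.$$

Moreover, $V_t\succeq\lambda I+A_{i,t}$, and for all $v$,

$$H^{-1}\|v\|_{V_t}^2\le J_t(v)\le\Gamma\|v\|_{V_t}^2.\tag{5}$$

*Proof.* See Appendix B. ∎

## 5 Algorithms

> **Algorithm 1: ConductanceUCB**
>
> **Input:** $L,B,T,\delta$. Keep one copy of the estimator for each user.
>
> For $t=1,\dots,T$:
> 1. Observe the user $j_t$ and a finite menu $\mathcal D_t\subseteq\mathcal D$.
> 2. Play the $x_t\in\mathcal D_t$ that maximizes $x^\top\hat\theta_{j_t,t-1}+\beta\|x\|_{V_{j_t,t-1}^{-1}}$.
> 3. Observe $y_t$ and update every estimator by (3) and (4).

The conductance $C(S)$ is the reciprocal of the $(i,i)$ entry of $(L+\sum_{s\in S}\|x_s\|^2e_{j_s}e_{j_s}^\top)^{-1}$. With rank-one updates, a round costs $\mathcal O(n^2+d^2)$ per user.

There is also a local version. Suppose $c_{io}\ge1$, and let user $i$ keep only the edges incident to $i$. If $N_j$ is the sum of $\|x_s\|^2$ over the samples of $S$ at user $j$, then

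$$C(S)=c_{io}+N_i+\sum_{j:\,c_{ij}>0}\frac{c_{ij}N_j}{c_{ij}+N_j}.$$

A round now updates only the served user and that user's neighbors, at cost $\mathcal O(d^2)$ each. Theorem 1 uses the normalization only through $\lambda\ge1$, so it applies to this star and its smaller $J$. In this case $B^2$ need only bound the energy of the edges at $i$.

## 6 Analysis

### 6.1 Optimality of the Confidence Set

A *precision rule* $Q$ assigns a squared seminorm on $\mathbb R^d$ to every rooted network and design. It *admits radius* $r(n,T)$ if every rooted network with at most $n$ users has an estimator satisfying

$$\mathbb P\big(Q(\hat\theta-\theta_i)>r(n,T)^2\big)\le0.1.$$

This must hold for all $\Theta$ with $\mathcal E(\Theta)\le1$ and all sampling rules that use arms in $\mathcal D$ and stop within $T$ rounds. Here $Q$ is evaluated at the realized design.

A rule could be tuned to one particular design and use the fixed-design bound there. A comparison on every design therefore needs a consistency requirement. To *glue* rooted networks, identify their roots, keep all their edges, and pool their designs. We call $Q$ *superadditive* if its value on a glued network is at least the sum of its values on the pieces. This says that evidence from separate branches adds up. It holds with equality for $\lambda I+A_i$, for $\Lambda$ and for $J$, because the defining minimizations split over the pieces.

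By Theorem 1, $J$ admits radius $\mathcal O(d\log T)$. Our main result is the converse.

**Theorem 2.** Let $Q$ be a superadditive precision rule that admits radius $r(\cdot,\cdot)$. For every rooted network with $n$ users, every design of $T$ samples with arms in $\mathcal D$, and every $v$,

$$\sqrt{Q(v)}\le114\,d^{3/2}\sqrt H\;r(100nT^2,100T^3)\,\sqrt{J(v)}.$$

*Proof.* See Appendix C. ∎

For example, suppose $r$ is a fixed power of $\log(nT)$ times any function of $d$. Then on every graph and every design, the confidence set of $Q$ contains a translate of ours shrunk by a factor $\mathcal O(d^{5/2}\log^{3/2}T)$.

### 6.2 The Price of the Posterior Precision

Define the condition number of the arm set by

$$\kappa=\sup\Big\{\frac{\|x\|}{\operatorname{dist}(x,\operatorname{span}F)}:\ F\subseteq\mathcal D,\ x\in\mathcal D\setminus\operatorname{span}F\Big\}.$$

It equals 1 for orthogonal arms and is finite for every finite arm set. It is infinite for the unit sphere when $d\ge2$.

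**Lemma 3.** For every network and design,

$$\tfrac15J(v)\le v^\top\Lambda v\le4d^2\kappa^2J(v).$$

If $A_j\succeq\mu^{-1}\operatorname{tr}(A_j)I$ for all $j$ and some $\mu\ge1$, then also $v^\top\Lambda v\le4\mu J(v)$, whatever the value of $\kappa$.

*Proof.* See Appendix D. ∎

**Theorem 3.** Let $n\ge2$, and let $r^*(\mathcal D,n,T)$ be the infimum of the radii admitted by $\Lambda$.

(a) For every arm set,

$$\tfrac1{16}\min(\kappa,\sqrt n)\le r^*(\mathcal D,n,T)\le\mathcal O\Big(\min\big\{d^2\kappa\log T,\ \sqrt{nd\log T}\big\}\Big).$$

The upper bound holds for all $T$, and the lower bound for $T\ge T_0(\mathcal D,n)$. For unit arms and finite $\kappa$, one can take $T_0=\mathcal O(nd^2\kappa^4)$.

(b) Let $d\ge2$ and let $\mathcal D$ be the unit sphere. Take any connected weighted graph with Laplacian $L_G$, and put $L=\alpha L_G+(2/n)I$. For all sufficiently large $\alpha$, and then all sufficiently large $T$, every estimator needs radius at least $\sqrt{nd}/13$ at every root.

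*Proof.* See Appendix E. ∎

The gap between $\Lambda$ and $J$ has a simple source. Suppose a neighbor plays two nearly parallel arms many times. Least squares subtracts the two average payoffs to learn about the perpendicular direction. But the second arm may have been played only when the first one looked good. The resulting selection bias does not average out over many neighbors.

**Remark 1.** The bound in [2] is expressed through $\Delta_j=\sum_k\mathcal L_{jk}\theta_k$, where $\mathcal L$ is the random-walk Laplacian. Suppose $\mathcal E$ is replaced by $\sum_j\|\Delta_j\|^2$, both in the assumption and in (1). Then radius $\Omega(\sqrt n)$ is necessary already for $d=1$ on a weighted tree. See Appendix E.

### 6.3 Regret Bounds

Let $\mathcal T_i$ be the set of rounds in which user $i$ is served, and let $T_i=|\mathcal T_i|$. The single-user regret is $R_{i,T}=\sum_{t\in\mathcal T_i}\max_{x\in\mathcal D_t}(x-x_t)^\top\theta_i$. Following [2], we measure the benefit of the graph by

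$$\Psi_i=\frac{\sum_{t\in\mathcal T_i}\|x_t\|^2_{V_{i,t-1}^{-1}}}{\sum_{t\in\mathcal T_i}\|x_t\|^2_{(\lambda I+A_{i,t-1})^{-1}}}\in(0,1].$$

Write $\operatorname{wid}_{i,t}(x)=\max\{x^\top v:J_{i,t}(v)\le1\}$.

**Theorem 4.** Let users and menus be chosen by an adaptive adversary.

(a) For each user, with probability at least $1-\delta$, **ConductanceUCB** satisfies

$$R_{i,T}\le2\beta\min\Big\{\sqrt{2\Psi_i\,dT_i\log(1+T_i/d)},\ \ \sqrt\Gamma\sum_{t\in\mathcal T_i}\operatorname{wid}_{i,t-1}(x_t)\Big\}.$$

Here $\operatorname{wid}_{i,t}(x)\le2d\kappa\|x\|_{\Lambda_{i,t}^{-1}}$.

(b) Let $d=2$, $B=1$ and $n\ge2$. For arbitrarily large $\tau$ there is a network on which every algorithm faces an environment with the following properties. Surely $T_i\le\tau$ and $\sum_{t\in\mathcal T_i}\|x_t\|^2_{\Lambda_{i,t-1}^{-1}}\le60/n$, yet $\mathbb ER_{i,T}\ge\sqrt\tau/26$.

*Proof.* See Appendix F. ∎

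Replacing $\delta$ by $\delta/n$ and summing over users gives network regret $\tilde{\mathcal O}\big(d\sqrt{nT\max_i\Psi_i}\big)$ when $B=\mathcal O(\sqrt d)$.

### 6.4 Comparison with LinUCB, Gob.Lin and GraphUCB

For $B=\mathcal O(\sqrt d)$, Theorem 4(a) is the **LinUCB** bound multiplied by $\sqrt{\Psi_i}$, up to logarithms.

The gain can be large. Consider a star with unit weights whose $m$ leaves have each played every coordinate vector once. Then $J(v)\ge m\|v\|^2/(2d)$ at the center. Its regret per round is at most $2\beta\sqrt{2d\Gamma/m}$ from its first round onward.

On the same data, the radius of **Gob.Lin** is of order at least $\sqrt{md}$, so its confidence width does not vanish as $m$ grows. **GraphUCB** [2] uses the matrix $A_i+2\alpha I+\alpha^2\sum_j\mathcal L_{ij}^2A_j^{-1}$, which decreases as the neighbors collect data.

## 7 Conclusion

Graph-aware single-user confidence sets exist, and (2) gives their optimal shape among superadditive rules. The posterior precision can replace it, at a cost independent of $n$ up to logarithms in $T$, when the arm set is well conditioned. Otherwise the cost can reach $\sqrt n$.

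We have not determined the optimal powers of $d$ and $\log T$. Also, our lower bounds concern sets that are valid for all sampling rules, and they use rules that depend on $\Theta$. They do not exclude smaller sets tailored to one algorithm under random arrivals.

## Appendix A

**Proof of Lemma 1.** Allow arbitrary added ground weights $N\in\mathbb R_+^n$. Truncation to $[0,1]$ does not increase the objective, so the unique minimizer $h$ takes values in $[0,1]$.

On $U=\{1,\dots,n\}\setminus\{i\}$, the minimizer is $h_U=G\,(c_{ji})_{j\in U}$, where $G=(L_{UU}+\operatorname{diag}N_U)^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $\partial h_U/\partial N_j=-h(j)Ge_j\le0$ for $j\in U$. Also $h$ does not depend on $N_i$. This proves (a).

Differentiating the minimum gives $\partial C/\partial N_j=h(j)^2$. Together with (a), this proves (b).

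For (c), let $R$ be the inserted subset. By (b), the weight of $s\in S\cap R$ is at most its gain when only $S\cap R$ is inserted, in the same order. These gains sum to $C(S\cap R)-\lambda\le C(S)-\lambda$.

For (d), write

$$\lambda\|v\|^2+\sum_sw_s(z_s^\top v)^2=\int_0^{\|v\|^2}\Big(\lambda+\sum_{s:(z_s^\top v)^2>r}w_s\Big)dr.$$

This is at most $J(v)$ for feasible weights. Equality holds for the gains obtained by inserting all samples in decreasing order of $(z_s^\top v)^2$. ∎

**Proof of Lemma 2.** It suffices to treat one coordinate $f$ of $\Theta$, extended by $f(o)=0$. In this proof, $\mathcal E$ denotes the edge energy, and its bilinear form, on the graph that includes $o$. This graph is connected because $L\succ0$.

Let $\nu$ put mass $\lambda$ at $o$ and mass $w_s$ at $j_s$ for each $s$. For a set of nodes $A\not\ni i$, define

$$\operatorname{cap}(A)=\min\{\mathcal E(g):g(i)=0,\ g=1\text{ on }A\}.$$

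Minimizers take values in $[0,1]$. Taking the pointwise maximum of two minimizers shows that $\operatorname{cap}$ is subadditive. Also $\operatorname{cap}(\{o\})=\lambda$.

*Step 1: $\nu(A)\le\operatorname{cap}(A)$.* Let $S$ consist of the samples at users in $A$. Using $h=1-g$ in the definition of $C$, we get

$$\nu(A\cup\{o\})\le C(S)\le\operatorname{cap}(A\cup\{o\}).$$

If $o\in A$, this is the claim. Otherwise subtract $\lambda$ and use subadditivity.

*Step 2: the capacitary inequality.* Put $\phi=|f-f(i)|$ and $A_r=\{\phi\ge r\}$ for $r>0$. Let $g_r$ be the minimizer for $A_r$. Its charge $q_r(j)=\sum_kc_{jk}(g_r(j)-g_r(k))$ vanishes outside $A_r\cup\{i\}$ and is nonnegative on $A_r$. Thus

$$\mathcal E(g_r,g)=\sum_{j\in A_r}q_r(j)g(j)\quad\text{whenever }g(i)=0.$$

It follows that $\mathcal E(g_r,g_{r'})=\operatorname{cap}(A_r)$ for $r'\le r$, and that $\mathcal E(g_r,\phi)\ge r\operatorname{cap}(A_r)$.

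Let $u=\int_0^\infty g_r\,dr$ and $K=\int_0^\infty2r\operatorname{cap}(A_r)\,dr$. Then $\mathcal E(u)=K$ and

$$K/2\le\mathcal E(u,\phi)\le\sqrt{K\,\mathcal E(\phi)}.$$

So $K\le4\mathcal E(\phi)\le4\mathcal E(f)$. By Step 1, $\int\phi^2d\nu=\int_0^\infty2r\,\nu(A_r)\,dr\le K$. ∎

## Appendix B

**Proof of Theorem 1.** From (4),

$$V_t(\hat\theta_t-\theta_i)=\Big[-\lambda\theta_i+\sum_sw_sz_sz_s^\top(\theta_{j_s}-\theta_i)\Big]+\sum_s\sqrt{w_s}z_s\cdot\frac{\sqrt{w_s}\,\eta_s}{\|x_s\|}.$$

*Bias.* By Cauchy–Schwarz, the squared $V_t^{-1}$-norm of the bracket is at most $\lambda\|\theta_i\|^2+\sum_sw_s\|\theta_{j_s}-\theta_i\|^2$. The weights of each level $R_k$ are feasible by Lemma 1(c). Applying Lemma 2 to each level bounds this expression by $4HB^2$.

*Noise.* We use Theorem 1 of [4]. Let $X_s$ be predictable, let $\eta'_s$ be conditionally 1-sub-Gaussian, and put $V_t=V_0+\sum_{s\le t}X_sX_s^\top$. With probability at least $1-\delta$, for all $t$,

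$$\Big\|\sum_{s\le t}X_s\eta'_s\Big\|^2_{V_t^{-1}}\le2\log\frac1\delta+\log\frac{\det V_t}{\det V_0}.\tag{6}$$

This applies with $X_s=\sqrt{w_s}z_s$, because $w_s\le\|x_s\|^2$ is determined before $y_s$ is seen. The log-determinant is at most $d\log(1+T/d)$. This proves the confidence bound.

*Shape.* The root's own samples have weight $\|x_s\|^2$, so $V_t\succeq\lambda I+A_{i,t}$. Lemma 1(d), applied to each level, gives the first inequality in (5).

For the second, put $\omega_k=2^{-k}/\lambda$ and $\ell_s=z_s^\top V_{s-1}^{-1}z_s$. Then $\omega_{k_s}/2<\ell_s\le\omega_{k_s}$. We have $w_s\ell_s\le1$ and $\det V_s=(1+w_s\ell_s)\det V_{s-1}$. Since $u\le2\log(1+u)$ on $[0,1]$,

$$\sum_k\omega_kC(R_k)=\lambda\sum_k\omega_k+\sum_s\omega_{k_s}w_s\le2+2\sum_sw_s\ell_s\le\Gamma.$$

Let $\|v\|_{V_t}=1$. Then $\|v\|^2\le\omega_0$ and $(z_s^\top v)^2\le\ell_s\le\omega_{k_s}$. For $r<\|v\|^2$, the set in (2) is therefore contained in the union of the $R_k$ with $\omega_k>r$, and $k=0$ is one of these indices. Subadditivity and integration give $J_t(v)\le\sum_k\omega_kC(R_k)\le\Gamma$. ∎

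## Appendix C

**Proof of Theorem 2.** We first find a short path of parameters that all equal $v$ at the root, such that each sample has small mean at its own point of the path. We then glue many copies of the network. By abandoning selected copies, a sampling rule moves the average parameter of the remaining copies along this path.

By homogeneity, assume $\|v\|=1$, and write $J=J(v)\ge1$. For $k\ge-1$, let

$$S_k=\{s:(z_s^\top v)^2>2^{-k-1}\},\qquad h_k=h_{S_k}.$$

These sets increase from $S_{-1}=\emptyset$. Restricting (2) to the intervals $(2^{-k-2},2^{-k-1}]$ gives

$$\sum_{k\ge0}2^{-k}C(S_k)\le4J.\tag{7}$$

*Step 1: the path.* Write $|M|=\sqrt{\mathcal E(M)}$ for $M\in\mathbb R^{n\times d}$, and put $M^0=h_\emptyset v^\top$.

For $s\notin S_{H-1}$, let $M_s=M^0$. For $s\in S_k\setminus S_{k-1}$ with $0\le k<H$, choose a coordinate $a$ with $|z_{s,a}|\ge d^{-1/2}$, and let

$$M_s=M^0-\rho_s(h_\emptyset-h_k)e_a^\top,\qquad\rho_s=\frac{z_s^\top v}{z_{s,a}},\qquad|\rho_s|\le\sqrt{d2^{-k}}.$$

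Every $M_s$ has row $i$ equal to $v$. Let $\zeta_s$ be the mean of sample $s$ under $M_s$.

In the first case, $\zeta_s^2\le2^{-H}\le1/T$. In the second, $\zeta_s=(x_s^\top v)h_k(j_s)$, so the samples of level $k$ contribute at most $2^{-k}C(S_k)$ to $\sum_s\zeta_s^2$. By (7),

$$\sum_s\zeta_s^2\le1+4J\le5J.\tag{8}$$

The function $h_\emptyset$ is $\mathcal E$-orthogonal to all functions that vanish at $i$. Hence $\mathcal E(h_\emptyset-h_k)=\mathcal E(h_k)-\lambda\le C(S_k)$. So the points $M_s$ with a given pair $(k,a)$ lie on a segment centered at $M^0$, of half-length at most $\sqrt{d2^{-k}C(S_k)}$.

Renumber the samples, putting those outside $S_{H-1}$ first. List the others group by group, in increasing order of $\rho_s$ within each group $(k,a)$. A tour that leaves $M^0$, sweeps one segment and returns has length at most four half-lengths. By Cauchy–Schwarz and (7),

$$\sum_{s<T}|M_s-M_{s+1}|\le4d^{3/2}\sum_{k<H}\sqrt{2^{-k}C(S_k)}\le D:=8d^{3/2}\sqrt{HJ}.$$

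Also $|M_s|\le\sqrt\lambda+2\sqrt{dJ}\le D$.

*Step 2: types.* Put

$$p_s=\frac{|M_s-M_{s+1}|}{4D}\quad(s<T),\qquad p_T=1-\sum_{s<T}p_s\ge\frac34,\qquad P_s=\sum_{\sigma\ge s}p_\sigma.$$

The *types* are the indices $\sigma$ with $p_\sigma>0$. Their parameters are

$$\vartheta^T=M_T,\qquad\vartheta^\sigma=M_\sigma+\frac{P_{\sigma+1}}{p_\sigma}(M_\sigma-M_{\sigma+1})\quad(\sigma<T).$$

Each has row $i$ equal to $v$, and $|\vartheta^\sigma|\le5D$. For $\sigma<T$ we have $p_\sigma\vartheta^\sigma=P_\sigma M_\sigma-P_{\sigma+1}M_{\sigma+1}$, and the right side vanishes if $p_\sigma=0$. Therefore

$$\sum_{\sigma\ge s}\frac{p_\sigma}{P_s}\vartheta^\sigma=M_s.\tag{9}$$

*Step 3: two environments.* Glue $m=100T^2$ copies of the network. Gluing only adds energy terms, so it preserves the normalization. Put $\epsilon=1/(5D\sqrt m)$.

In environment 1, each copy independently draws a type $\sigma$ from $p$ and receives the parameter $\epsilon\vartheta^\sigma$. The root has parameter $\epsilon v$. Each copy has energy at most $1/m$. So the total energy is at most 1, and every payoff mean is at most $m^{-1/2}$ in absolute value.

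Let $f_{s,\sigma}$ be the payoff density of sample $s$ under type $\sigma$, and let $\underline f_s=\min_\sigma f_{s,\sigma}$. The sampling rule treats the copies one at a time, taking the samples in order. After sample $s<T$ returns $y$, it abandons the copy if $\sigma=s$. If $\sigma>s$, it continues with probability $\underline f_s(y)/f_{s,\sigma}(y)$ and abandons the copy otherwise.

The joint density of having type $\sigma\ge s$, seeing $y_1,\dots,y_{s-1}$ and reaching sample $s$ is $p_\sigma\prod_{s'<s}\underline f_{s'}(y_{s'})$. Given the observed past, the type therefore has law $p_\sigma/P_s$ on $\{\sigma\ge s\}$. The next payoff has density $\bar f_s$, and given its value $y$ the copy continues with probability $\pi_s(y)$, where

$$\bar f_s=\sum_{\sigma\ge s}\frac{p_\sigma}{P_s}f_{s,\sigma},\qquad\pi_s(y)=\frac{P_{s+1}\underline f_s(y)}{P_s\bar f_s(y)}.$$

In environment 0, we set $\Theta=0$, and the rule continues after sample $s$ with probability $\pi_s(y)$.

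*Step 4: the environments are close.* Their continuation probabilities agree, so only the payoffs contribute to the divergence. Let $\varphi$ be the standard normal density. Let $\xi,\xi'$ be independent copies of the random mean in the mixture $\bar f_s$. By (9), $\mathbb E\xi=\epsilon\zeta_s$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathrm{KL}(\bar f_s\|\varphi)\le\chi^2(\bar f_s\|\varphi)=\mathbb Ee^{\xi\xi'}-1\le\epsilon^2\zeta_s^2+m^{-2}.$$

By the chain rule and (8), the divergence between the two laws of the data is at most

$$5m\epsilon^2J+T/m\le\tfrac1{320}+\tfrac1{100}<\tfrac1{50}.$$

By Pinsker's inequality, their total variation distance is at most $0.1$.

*Step 5: conclusion.* Let $\Phi$ be the standard normal distribution function. We have $\int\underline f_s\ge2\Phi(-m^{-1/2})\ge1-1/(10T)$. In environment 1, each copy therefore receives the entire design with probability at least $\frac34\cdot\frac9{10}$, independently of the others. By Hoeffding's inequality, at least half the copies do so with probability at least $0.99$.

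Let $Q'$ be the realized precision on the glued network, and let $r=r(mn,mT)$. The estimator's guarantee holds for each fixed assignment of types, and hence for their mixture. In environment 1:

- $Q'(\hat\theta-\epsilon v)\le r^2$ with probability at least $0.9$;
- $Q'(\hat\theta)\le r^2$ with probability at least $0.8$, by the guarantee in environment 0 and Step 4;
- $Q'(v)\ge\frac m2Q(v)$ with probability at least $0.99$, by superadditivity.

These three events intersect. On their intersection,

$$\frac{Q(v)}{50D^2}=\frac m2\epsilon^2Q(v)\le Q'(\epsilon v)\le4r^2.$$

The theorem follows because $16\sqrt{50}<114$. ∎

## Appendix D

**Proof of Lemma 3.** *First inequality.* Let $\vartheta$ attain (1), and let $w$ be feasible, so that $w_s\le\|x_s\|^2$. The triangle inequality and Lemma 2 give

$$\Big(\lambda\|v\|^2+\sum_sw_s(z_s^\top v)^2\Big)^{1/2}\le2\sqrt{\mathcal E(\vartheta)}+\Big(\sum_s(x_s^\top\vartheta_{j_s})^2\Big)^{1/2}\le\sqrt{5\,v^\top\Lambda v}.$$

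Maximize over $w$ and use Lemma 1(d).

*Second inequality.* Let $\|v\|=1$, and take $S_k,h_k$ as in Appendix C. Put $F_0=\mathbb R^d$ and $F_k=\operatorname{span}\{z_s:s\notin S_{k-1}\}$ for $k\ge1$. These subspaces decrease. Let $\Pi_k$ be the orthogonal projection onto $F_k$. Then $\Pi_kv=0$ for large $k$.

For $k\ge1$, choose a basis of $F_k$ among its generating vectors. The norm of each dual basis vector is the reciprocal of the distance from one basis vector to the span of the others, so it is at most $\kappa$. Expanding $\Pi_kv$ in the dual basis gives

$$\|\Pi_kv\|\le d\kappa2^{-k/2}.$$

This also holds for $k=0$.

The vectors $v_k=(\Pi_k-\Pi_{k+1})v$ are orthogonal and sum to $v$. Define $\vartheta=\sum_kh_kv_k^\top$. Then $\vartheta_i=v$ and

$$\mathcal E(\vartheta)=\sum_k\mathcal E(h_k)\|v_k\|^2\le\sum_k\mathcal E(h_k)\|\Pi_kv\|^2.$$

If $s\in S_k\setminus S_{k-1}$, then $z_s\in F_k$. Since $0\le h_l\le h_k$ for $l\ge k$,

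$$|z_s^\top\vartheta_{j_s}|\le\Big\|\sum_{l\ge k}h_l(j_s)v_l\Big\|\le h_k(j_s)\|\Pi_kv\|.$$

If $s$ lies in no $S_k$, then $z_s$ lies in every $F_k$, and $z_s^\top\vartheta_{j_s}=0$. Substituting into (1) and using (7),

$$v^\top\Lambda v\le\sum_kC(S_k)\|\Pi_kv\|^2\le4d^2\kappa^2J(v).$$

*Last claim.* Let $\|v\|=1$ and $S=\{s:(z_s^\top v)^2>1/(2\mu)\}$. At user $j$, the samples outside $S$ contribute at most $\operatorname{tr}(A_j)/(2\mu)\le v^\top A_jv/2$ to $v^\top A_jv$. Hence $v^\top A_jv\le2\sum_{s\in S:\,j_s=j}\|x_s\|^2$. Substituting $\vartheta=h_Sv^\top$ into (1) gives $v^\top\Lambda v\le2C(S)\le4\mu J(v)$. ∎

## Appendix E

**Upper bounds in Theorem 3.** The first follows from Theorem 1 and Lemma 3, since $\|v\|_\Lambda\le2d\kappa\sqrt\Gamma\|v\|_V$.

For the second, apply (6) in $\mathbb R^{nd}$ with $V_0=L\otimes I$. With probability at least $0.9$, the Laplacian-regularized estimator has error at most $1+\sqrt{2\log10+nd\log(1+T/(nd))}$ in the $\mathbf M_t$-norm. By (1), this norm dominates the $\Lambda$-norm of the error at the root.

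The lower bounds use an exact two-stage version of the construction in Appendix C.

**Lemma 4.** Suppose there are $m$ blocks, each consisting of a *probe* (a user and an arm) and a finite list of *follow-up* samples. For each $\chi\in\{\pm1\}^m$, let $\Theta^\chi$ be an allowed parameter with root value $v$ such that:

- the probe of block $b$ has mean $\chi_ba$;
- the follow-ups of block $b$ have mean zero if $\chi_b=1$.

Let $N$ be an integer with $Na^2\le1/4$. There are sampling rules, one for each parameter $\pm\Theta^\chi$, that play every probe $N$ times and *complete* some blocks by playing their follow-ups. For uniform $\chi$, the data have the same law under both signs, and at least $m/10$ blocks are completed with probability at least $2/9$.

If $\|v\|_\Lambda\ge r_0$ on that event, then no estimator achieves a radius below $r_0$.

*Proof.* Let $\varphi_\pm$ be the joint density of $N$ payoffs with mean $\pm a$. Under sign $\varsigma$, play the probe and observe $Y\in\mathbb R^N$. If $\chi_b=1$, complete the block with probability $\min(\varphi_+,\varphi_-)(Y)/\varphi_\varsigma(Y)$. If $\chi_b=-1$, never complete it.

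Under either sign, $Y$ has density $(\varphi_++\varphi_-)/2$. The joint density of $Y$ and completion is $\min(\varphi_+,\varphi_-)/2$, and any follow-ups played are pure noise. Blocks are independent, so the two laws agree.

A block is completed with probability $\Phi(-|a|\sqrt N)>0.3$. The completed fraction is thus at least $0.1$ with probability at least $0.2/0.9=2/9$. On that event, any estimate is at distance at least $r_0$ from $v$ or from $-v$. So for some sign and some $\chi$, the error is at least $r_0$ with probability at least $1/9>0.1$. ∎

**Lower bound in Theorem 3(a).** Choose an arm $x$ and linearly independent arms $x^{(1)},\dots,x^{(l)}$ such that

$$z:=x/\|x\|=\rho u+\sum_k\gamma_kx^{(k)},\qquad1/\rho\ge0.99\min(\kappa,\sqrt n).$$

Here $\rho>0$, and $u$ is a unit vector orthogonal to every $x^{(k)}$. Choose $N$ with $c:=N\|x\|^2\rho^2\ge2$.

Take a star with center $i$ and $m=n-1$ leaves. Give each edge weight $c$, and let $c_{io}=2$ be the only ridge weight. The prior variances are at most $1/2+1/c\le1$.

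Each leaf is a block with probe $x$. Its follow-ups play each $x^{(k)}$ exactly $\lceil N\|x\|^2\|\gamma\|^2\rceil$ times. For every vector $\theta$,

$$\rho^2(u^\top\theta)^2\le2(z^\top\theta)^2+2\|\gamma\|^2\sum_k(\theta^\top x^{(k)})^2.$$

So a completed leaf has $A_j\succeq\frac c2uu^\top$. Together with its edge, it contributes at least $\frac c3uu^\top$ to $\Lambda$.

Define $\epsilon>0$ by $c\epsilon^2=\min\{1/4,\,1/(8m\rho^2)\}$. Give the parameter $\epsilon u$ to the root and to the leaves with $\chi_b=1$. Give $\epsilon u-2\epsilon\rho z$ to the other leaves. The energy is at most $2\epsilon^2+4mc\epsilon^2\rho^2\le1$.

Lemma 4 applies with $a=\epsilon\rho\|x\|$, since $Na^2=c\epsilon^2\le1/4$. When at least $m/10$ blocks are completed,

$$\epsilon^2\Lambda\succeq\frac{mc\epsilon^2}{30}uu^\top\succeq\frac{\min(n,\rho^{-2})}{240}uu^\top.\tag{10}$$

The bound follows because $0.99/\sqrt{240}>1/16$.

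For unit arms, we may take $N\le3\kappa^2$. The dual basis bound from Appendix D gives $|\gamma_k|\le\kappa$. The construction then uses $\mathcal O(nd^2\kappa^4)$ rounds. ∎

**Proof of Theorem 3(b).** Let $m=n(d-1)\ge2$. Take $\alpha$ at least $m$ times the largest effective resistance in the graph. If $h$ equals 1 at some user and $\omega=\max_j|h(j)-1|$, then $\alpha h^\top L_Gh\ge m\omega^2$. In particular $\mathcal E(h)\ge2\omega^2+2(1-\omega)_+^2\ge1$, which verifies the normalization.

Take $N\ge1+2m\|L\|$ and $\rho=N^{-1/2}$. There is one block for each user $j$ and coordinate $k\ge2$. Its probe is $\rho e_1+\sqrt{1-\rho^2}\,e_k$, and its follow-ups are $N$ plays of $e_k$, all at user $j$. A completed block adds at least $\frac12e_1e_1^\top$ to $A_j$.

Set $\theta_{j,1}=1/2$. Set $\theta_{j,k}=0$ if $\chi_{jk}=1$, and $\theta_{j,k}=-\rho/\sqrt{1-\rho^2}$ otherwise. The energy is at most $\frac12+m\|L\|/(N-1)\le1$, and Lemma 4 applies with $a=\rho/2$. When at least $m/10$ blocks are completed,

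$$e_1^\top\Lambda e_1\ge\min_{\omega\ge0}\Big\{m\omega^2+\frac m{20}(1-\omega)_+^2\Big\}=\frac m{21}.$$

Hence $\|e_1/2\|_\Lambda^2\ge m/84\ge nd/168>nd/13^2$. ∎

**Proof of Remark 1.** Attach $m$ paths $i,a_b,j_b,j'_b$ to the root, with successive edge weights $1,1,m$. Thus $n=3m+1$. The only arm is $x=1$. Block $b$ has its probe at $a_b$, with $N=1$, and one follow-up at $j_b$.

Put $\theta_i=1/2$. On path $b$, use the values $(1/4,0,0)$ if $\chi_b=1$ and $(-1/4,-1,-1)$ otherwise. Then $\Delta_{a_b}=\Delta_{j'_b}=0$, $|\Delta_i|\le3/4$ and $|\Delta_{j_b}|\le3/(4(m+1))$. So $\sum_j\Delta_j^2\le1$.

A completed block contributes at least

$$\min_{p,q}\Big\{\Big(p-\frac{1+q}2\Big)^2+p^2+q^2\Big\}=\frac19$$

to the precision. Lemma 4 gives radius at least $\sqrt{m/360}$. ∎

## Appendix F

**Proof of Theorem 4(a).** On the event of Theorem 1, optimism bounds the regret in round $t\in\mathcal T_i$ by $2\beta\|x_t\|_{V_{i,t-1}^{-1}}$. The determinant argument of Appendix B bounds the denominator of $\Psi_i$ by $2d\log(1+T_i/d)$. Cauchy–Schwarz gives the first bound.

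Passing to dual norms in (5) and in Lemma 3 gives

$$\|x\|_{V^{-1}}\le\sqrt\Gamma\operatorname{wid}(x),\qquad\operatorname{wid}(x)\le2d\kappa\|x\|_{\Lambda^{-1}}.$$

These prove the remaining claims. ∎

**Proof of Theorem 4(b).** Use the star of Appendix E with $\rho=n^{-1/2}$, $x=(\rho,\sqrt{1-\rho^2})$, $x^{(1)}=e_2$ and $u=e_1$. The adversary first runs the rule of Lemma 4, offering menus with a single arm. If fewer than $m/10$ blocks are completed, it stops. Otherwise it serves the root $\tau=\lfloor1/(4\epsilon^2)\rfloor$ times with menu $\{\pm e_1\}$. Increasing $N$ makes $\tau$ arbitrarily large.

By (10),

$$\sum_{t\in\mathcal T_i}\|x_t\|^2_{\Lambda_{i,t-1}^{-1}}\le240\tau\epsilon^2/n\le60/n.$$

The first phase carries no information about the sign of $\theta_i=\pm\epsilon e_1$. Given that phase, the divergence between the two signs over the second phase is at most $2\tau\epsilon^2\le1/2$. By Pinsker's inequality, each choice is wrong with probability at least $1/4$ on average over the sign. Each wrong choice costs $2\epsilon$.

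Since $\tau\ge1/(8\epsilon^2)$, some sign and some $\chi$ give

$$\mathbb ER_{i,T}\ge\frac29\cdot\frac{\epsilon\tau}2\ge\frac{\sqrt\tau}{26}.\qquad∎$$
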